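\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\title{Recovering the phase field cost from the transport cost\\ in three and more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The potential $c$ of a phase field model for branched transport in $\R^d$ induces a transport cost $\tau$, the least energy of a cross-section of given mass.
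We study for $d\geq3$ whether $\tau$ determines $c$.
Consider nonlinear, nondecreasing, concave potentials with convex derivative.
If $d=3$ and $c(\phi)/\phi$ is integrable at $0$, we recover $c$ uniquely and stably from $\tau$ by a linear program.
In every dimension we prove uniqueness among those potentials that are smooth and have a nondegenerate expansion in real powers at $0$.
Finite smoothness at $0$ cannot replace the expansion: for every $\ell$ and all large $d$, two $C^\ell$ potentials of the class, different near $0$, induce the same analytic cost for all small masses.
We also show that every analytic $\tau$ with $\tau(0)=0$ and $\tau'(0)>0>\tau''(0)$ is induced, for small masses, by a potential that is analytic at $0$.
\end{abstract}

\section{Introduction}

Let $d\geq3$ be the dimension of the ambient space, and put $k=d-1$ and $\nu=k/2$.
A \emph{phase field cost} is a Borel function $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$.
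This article is about the following question.

\begin{problem}[Identification of the phase field cost]\label{pbm}
A phase field cost $c$ induces the transport cost
\begin{equation}\label{eq:tau}
\tau^c(w)=\inf\left\{F^c[\psi]\,\middle|\,\psi\in H^1(\R^k),\ \psi\geq0,\ \int_{\R^k}\psi=w\right\},
\qquad
F^c[\psi]=\int_{\R^k}\frac12|\nabla\psi|^2+c(\psi)\,.
\end{equation}
Does $\tau^c$ determine $c$, and how can $c$ be computed from it?
\end{problem}

For $d=2$, Wirth \cite{Wi19} proved that every continuous, nondecreasing, concave $\tau$ with $\tau(0)=0$ has the form $\tau^c$.
He reduced the computation of $c$ to a linear deconvolution and showed that $c$ need not be unique if $\tau$ has a kink.
The reduction rests on the first integral of the one-dimensional profile equation, which is lost for $d\geq3$.
We shall see that the answer to Problem~\ref{pbm} then depends on the dimension.

As in \cite{Wi19} we use the mass-specific cost $z(\phi)=c(\phi)/\phi$.
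We write $a=z(0+)\in(0,\infty]$ when $z$ is decreasing, and $Z(h)=\int_0^hz\,\d\phi$.
An \emph{optimal profile} is a radially nonincreasing minimizer in \eqref{eq:tau} with $w>0$.
Its \emph{height} is $\psi(0)$.

\begin{definition}[Classes of phase field costs]\label{def}
A phase field cost $c$ is \emph{regular} if it is continuous, nondecreasing and in $C^{1,1}_{\mathrm{loc}}((0,\infty))$, if $z$ is strictly decreasing, and if either $a=\infty$ or $\liminf_{\phi\to0}(a-z(\phi))/\phi>0$.
For regular $c$ we say that
\begin{itemize}
\item $c$ is \emph{gapless up to $H$} if every $h\in(0,H]$ is the height of an optimal profile;
\item the mass $W>0$ \emph{resolves} the height $H$ if $\tau^c(W)\leq z(H)W$;
\item $c$ is of \emph{power type on $(0,H]$} if it is $C^\infty$ there and $c(\phi)=a_0\phi+b\phi^\beta+\varrho(\phi)$, where $\varrho^{(j)}(\phi)=o(\phi^{\beta-j})$ at $0$ for all $j\geq0$, and either $0<\beta<1$, $b>0$, $a_0=0$, or $1<\beta\leq2$, $b<0$.
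\end{itemize}
By $\cC$ we denote the class of continuous, nondecreasing, concave, nonlinear phase field costs with a convex derivative on $(0,\infty)$.
\end{definition}

Every $c\in\cC$ is regular, since $c''$ is bounded above by a negative constant near $0$.
The class contains all nonlinear Bernstein functions that vanish at $0$.
In particular it contains the potentials $\phi^\beta$, $0<\beta<1$, of Oudet and Santambrogio \cite{OuSa11}, which induce multiples of $w^\alpha$ with $1-\frac1d<\alpha<1$.
Our results are the following.
\begin{itemize}
\item
Let $d=3$, $c\in\cC$, $Z(1)<\infty$, and $\tau=\tau^c$. Then for every $H>0$
\begin{equation}\label{eq:LP}
Z(H)=\min\left\{\int_0^H\frac{\tilde c(\phi)}\phi\,\d\phi\,\middle|\,F^{\tilde c}[\psi]\geq\tau\Big(\int\psi\Big)\text{ for all }0\leq\psi\in H^1\cap L^1\right\},
\end{equation}
where $\tilde c$ ranges over \emph{all} phase field costs, and every minimizer equals $c$ almost everywhere on $(0,H)$ (Theorem~\ref{thm:LP}).
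This is a linear program whose only datum is $\tau$.
Hence $c\mapsto\tau^c$ is injective on this part of $\cC$.
Moreover, $\log\tau\mapsto\log Z$ is $\frac32$-Lipschitz in the supremum norm (Theorem~\ref{thm:stability}).
\item
In every dimension, two gapless costs of power type that have asymptotic expansions in real powers at $0$ coincide if they induce the same transport cost (Theorem~\ref{thm:smooth}).
All costs in $\cC$ are gapless (Theorem~\ref{thm:gapless}).
\item
In every dimension, each $\tau$ that is analytic at $0$ with $\tau(0)=0$ and $\tau'(0)>0>\tau''(0)$ is induced on some interval $[0,W]$ by a regular cost that is analytic at $0$.
Its germ is unique among regular costs that are $C^\infty$ up to $0$ (Theorem~\ref{thm:existence}).
\item
For every $\ell\geq3$ and all sufficiently large $d$, each such $\tau$ with $\tau'''(0)>0$ is induced on some $[0,W]$ by two costs in $\cC\cap C^\ell([0,\infty))$ that differ in every neighbourhood of $0$ (Theorem~\ref{thm:nonunique}).
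By Theorem~\ref{thm:stability} this cannot happen for $d=3$.
\end{itemize}
The last two results concern small masses only, and we do not characterize the range of $c\mapsto\tau^c$.

Section~\ref{sec:profiles} treats optimal profiles, and Section~\ref{sec:LP} the three-dimensional case.
Uniqueness in all dimensions is proved in Section~\ref{sec:smooth}.
Section~\ref{sec:existence} contains the existence and nonuniqueness results.

\paragraph{Branched transportation and its phase field approximation.}
In branched transport, an edge of a network that carries the flux $w$ costs $\tau(w)$ per unit length.
The models of \cite{OuSa11,Wi19} replace the network by a vector field $\sigma$ with prescribed divergence and energy
\[
\int\frac{\varepsilon^{k+2}}2|\nabla\sigma|^2+\varepsilon^{-k}c(\varepsilon^k|\sigma|)\,\d x\,.
\]
A straight edge with cross-section $\varepsilon^{-k}\psi(\cdot/\varepsilon)$ has flux $\int\psi$ and energy $F^c[\psi]$ per unit length, which explains \eqref{eq:tau}.
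We only study this cross-sectional problem.

\paragraph{Earlier work.}
Monteil and Pegon \cite{MoPe22} analyse \eqref{eq:tau} for general first order integrands.
They prove concavity of the induced cost and $\Gamma$-convergence of the rescaled scalar energies, and they leave the inverse problem for $k\geq2$ open.
The recovery of a nonlinearity from a curve of solutions is also studied in inverse bifurcation theory.
Kamimura \cite{Ka11} treats a problem on an interval through an integral transform.
Shibata \cite{Sh09} treats a semilinear eigenvalue problem on a bounded domain variationally, and the comparison \eqref{eq:sign} below is in that spirit.
Killip, Murphy and Visan \cite{KMV22} recover a Schr\"odinger nonlinearity from scattering data by deconvolving against a distribution function, and the zeros of a Laplace transform matter there as they do here.
We know of no earlier uniqueness theorem for Problem~\ref{pbm} with $d\geq3$.

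\paragraph{Idea of the argument.}
Suppose that $\tau^{\tilde c}\geq\tau^c$ on $[0,W]$, and let $u=\tilde c-c$.
Every optimal profile $\psi$ for $c$ of mass $w\leq W$ satisfies
\begin{equation}\label{eq:sign}
\int_{\R^k}u(\psi)=F^{\tilde c}[\psi]-\tau^c(w)\geq0\,.
\end{equation}
As a function of the height of $\psi$, the left-hand side is an Abel transform of $u$ of order $\nu$, with an unknown kernel.
If $\tau^{\tilde c}=\tau^c$, the profiles of $\tilde c$ give the opposite inequality with another kernel.
Both kernels have the same type of singularity, and this suffices to conclude $u=0$ once $u$ is flat at $0$.
For $d=3$ the kernel has a monotonicity property that makes flatness unnecessary.
For large $d$ its Mellin transform has zeros $s$ of large real part, and the perturbations $\Re\phi^s$ can be corrected to exact solutions.

\section{Existence and properties of optimal profiles}\label{sec:profiles}

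We identify radial functions with functions of $r=|x|$.
The letters $C$ and $\delta$ denote large and small positive constants that may change from line to line.
The profile equation with multiplier $t\in\R$ and radius $R\in(0,\infty)$ is
\begin{equation}\label{eq:P}
\psi''+\frac{k-1}r\psi'=c'(\psi)-t\ \text{ and }\ \psi'<0\ \text{ on }(0,R),\qquad\psi'(0)=\psi(R)=\psi'(R)=0\,.
\end{equation}
Solutions are extended by $0$, and $h$ and $w$ denote their height and mass.
With $V(\phi)=c(\phi)-t\phi$ and $E=\frac12\psi'^2-V(\psi)$, the differential equation gives
\begin{equation}\label{eq:energy}
E'=-\frac{k-1}r\psi'^2,\qquad(r^kE)'=-r^{k-1}\Big(\frac{k-2}2\psi'^2+kV(\psi)\Big)\,.
\end{equation}

\begin{lemma}[Optimal profiles]\label{lem:profiles}
Let $c$ be regular and $\tau=\tau^c$.
\begin{enumerate}
\item On $(0,\infty)$, $\tau$ is upper semi-continuous, and $\tau(w)/w$ is nonincreasing and smaller than $a$. Every height is resolved by some mass.
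\item Every solution of \eqref{eq:P} satisfies $\psi'^2\geq2V(\psi)$ and $t>z(h)$. If $-\Delta\psi\leq\Lambda$ in $B_R$, which holds for $\Lambda=t$, then
\begin{equation}\label{eq:parabola}
|\psi'|\leq\Lambda r/k\qquad\text{and}\qquad w\geq\delta_k\,h^{1+\nu}\Lambda^{-\nu}\,.
\end{equation}
\item Optimal profiles exist for every $w>0$. Each solves \eqref{eq:P} with some $t<\tau(w)/w$.
\item If $W$ resolves $H$, optimal profiles of height at most $H$ have mass less than $W$. Optimal profiles of mass $w\leq1$ satisfy $h^{1+\nu}\leq C\sqrt w$, where $C$ depends only on $k$ and an upper bound for $c(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Write $D=\int\frac12|\nabla\psi|^2$ and $Q=\int c(\psi)$.
The dilation $\psi(\cdot/\mu)$ has mass $\mu^kw$ and energy $\mu^{k-2}D+\mu^kQ$.
This gives the semi-continuity, the monotonicity, and $\lim_{W\to\infty}\tau(W)/W\leq Q/w$.
If $\psi$ is a slightly mollified version of $2H\mathbf 1_{B_1}$, then $Q/w<z(H)$, so $H$ is resolved by all large $W$.
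Now fix $\Phi\in C_c^\infty$ with $0\leq\Phi\leq1$ and $\int\Phi=1$.
If $a<\infty$ and $L$ is large, the function $wL^{-k}\Phi(\cdot/L)$ has energy at most $aw+w^2L^{-k}(CL^{-2}-\delta)<aw$.

2. By \eqref{eq:energy}, $E$ decreases strictly to $E(R)=0$. Thus $E\geq0$ and $-V(h)=E(0)>0$.
Integrating $-\Delta\psi\leq\Lambda$ gives the gradient bound and $\psi\geq h-\Lambda r^2/(2k)$, hence the mass bound.

3. By the P\'olya--Szeg\H o inequality there is a radially nonincreasing minimizing sequence $\psi_n$. It is bounded in $H^1$ by Nash's inequality.
A subsequence converges weakly in $H^1$, in $L^1_{\mathrm{loc}}$, and almost everywhere to some $\psi$ of mass $w'\leq w$.
Outside $B_L$ we have $\psi_n\leq w/|B_L|$ and so $c(\psi_n)\geq z(w/|B_L|)\psi_n$.
If $w'<w$, letting $n\to\infty$ and then $L\to\infty$ yields the contradiction
\[
\tau(w)\geq F^c[\psi]+a(w-w')\geq\frac{w'}w\tau(w)+a(w-w')>\tau(w)\,.
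\]
So $\psi$ is optimal.

Let $\psi$ be any optimal profile and $B_R=\{\psi>0\}$, $R\leq\infty$.
Since $0\leq c'\leq z$, we may use the variations $(\psi+\epsilon\eta)(\cdot/\mu)$ with $\eta\in C_c^\infty(B_R)$ and $\mu$ chosen to preserve the mass.
They give $\Delta\psi=c'(\psi)-t$ in $B_R$, where
\begin{equation}\label{eq:pohozaev}
ktw=(k-2)D+kQ\,.
\end{equation}
Thus $\psi\in C^2(B_R)$ and $\tau(w)-tw=2D/k>0$.
By \eqref{eq:energy} and \eqref{eq:pohozaev}, $r^kE\to0$ as $r\to R$. Hence $E$ decreases to $0$.
As $t<a$, we get $\psi'^2\geq2V(\psi)\geq\delta\psi$ where $\psi$ is small. So $R<\infty$, and $E(R)=0$ gives $\psi'(R)=0$.
At a zero of $\psi'\leq0$ in $(0,R)$ we would also have $\psi''=0$, and $\psi$ would be constant by uniqueness for the initial value problem.

4. The first claim follows from $z(H)\leq z(h)<t<\tau(w)/w$.
For the second, the competitor $L\Phi(\cdot/L)$ with $L^{k+1}=w$ gives $t\leq Cw^{-1/(k+1)}$. Insert this in \eqref{eq:parabola}.
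\end{proof}

Inequality \eqref{eq:sign} only carries information at heights that occur, so we next exclude gaps.
The comparison functions in Step~1 below are classical in the uniqueness theory of ground states \cite{PeSe83,Kw89}.
Uniqueness for a fixed multiplier does not imply uniqueness for a fixed mass, as stressed in \cite{LeRo20}. This is the purpose of Step~2.

\begin{theorem}[All heights occur]\label{thm:gapless}
If $c\in\cC$, then every $h>0$ is the height of an optimal profile.
\end{theorem}
\begin{proof}
In Steps 1--3 we assume in addition that $c\in C^\infty([0,\infty))$ and $c''<0$. We extend $c$ smoothly to $\R$ with $c''<0$.
For $c'(\infty)<t<c'(0)$ the increasing function $f=t-c'$ has one zero $\phi_t>0$.
For $h>\phi_t$ let $\psi$ be the radial solution of $-\Delta\psi=f(\psi)$ with $\psi(0)=h$.
It is bounded, because $V(\psi)\geq V(h)$ by \eqref{eq:energy}.
So $\psi-\phi_t$ solves a linear equation $\Delta y+q y=0$ with $\inf q>0$, and it oscillates.
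Hence $\psi'$ has a first positive zero $R$. This zero is simple, and $\mathcal N(h,t)=\psi(R)$ is smooth.
Every solution of \eqref{eq:P} has $\psi''(0)<0<\psi''(R)$, that is, $c'(h)<t<c'(0)$.
Thus the solutions of \eqref{eq:P} correspond exactly to the zeros of $\mathcal N$.

\emph{Step 1.} We show $\partial_h\mathcal N<0$ at every zero.
Let $L=-\Delta-f'(\psi)$ and $g(\phi)=f(\phi)-\phi f'(\phi)$, and define $r_*\in(0,R)$ by $\psi(r_*)=\phi_t$.
Since $f$ is concave on $[0,\infty)$, the function $g$ is nondecreasing there, and
\[
L\psi=g(\psi),\qquad L(\psi-\phi_t)\geq0,\qquad L(-r\psi')=-2f(\psi),\qquad L(-\psi')=\frac{k-1}{r^2}\psi'<0\,.
\]
If $y>0$ in a ball or annulus $A$, $y=0$ on $\partial A$, and $\eta\geq0$, then
\begin{equation}\label{eq:green}
\int_A\eta Ly-yL\eta=-\int_{\partial A}\eta\,\partial_ny\geq0\,.
\end{equation}
The function $\zeta=\partial_h\psi$ satisfies $L\zeta=0$ and $\zeta(0)=1$, and its zeros are simple.
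It has no zero in $[0,r_*)$, by \eqref{eq:green} with $y=\zeta$ and $\eta=\psi-\phi_t$.
It has at most one zero in $[r_*,R]$, by \eqref{eq:green} with $y=\pm\zeta$ and $\eta=-r\psi'$.
It has a zero $r_0\in(0,R)$, since otherwise \eqref{eq:green} fails for $y=-\psi'$ and $\eta=\zeta$ on $B_R\setminus\{0\}$; the origin contributes nothing as $k\geq2$.
Therefore $\partial_h\mathcal N=\zeta(R)<0$.

It follows that \eqref{eq:P} has at most one solution for each $t$.
The set $I$ of multipliers with a solution is open, and the solution depends smoothly on $t\in I$.

\emph{Step 2.} We show $w'(t)<0$.
The derivative $\xi$ of the solution with respect to $t$ satisfies $L\xi=1$, $\xi(R)=0$, and $w'(t)=\int_{B_R}\xi$.
Green's formula gives
\[
\int_{B_R}\zeta g(\psi)=0,\qquad\int_{B_{r_0}}\zeta g(\psi)=|\partial B_{r_0}|\,\psi(r_0)\zeta'(r_0)<0\,.
\]
The second relation implies $g(\psi(r_0))<0$.
Since $\zeta\cdot(g(\psi)-g(\psi(r_0)))\geq0$, the first then implies $\int_{B_R}\zeta\geq0$.
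But $\int_{B_R}\zeta=\int_{B_R}\zeta L\xi=-|\partial B_R|\,\zeta(R)\xi'(R)$, so $\xi'(R)\geq0$.
If $\xi'(R)=0$, then $\xi''(R)=-1$. In either case $\xi<0$ just to the left of $R$.

Every component of $\{\xi<0\}$ contains $r_*$, by \eqref{eq:green} with $y=-\xi$ and $\eta=\psi-\phi_t$ or $\eta=-r\psi'$.
So there is $r_1\in[0,r_*)$ with $\xi\geq0$ on $(0,r_1)$ and $\xi<0$ on $(r_1,R)$. Consequently
\[
f(\psi(r_1))\int_{B_R}\xi\leq\int_{B_R}\xi f(\psi)=\frac12\int_{B_R}\xi L(r\psi')=\frac12\int_{B_R}r\psi'=-\frac{kw}2\,.
\]
As $f(\psi(r_1))>0$, the claim follows.

\emph{Step 3.} Suppose that a component of $I$ has a right endpoint $t_+<c'(0)$.
As $t\nearrow t_+$ the masses stay bounded by Step~2, and so do the heights by \eqref{eq:parabola}.
A limit $h\geq\phi_{t_+}$ of the heights satisfies $c'(h)<z(h)\leq t_+$. So $h>\phi_{t_+}$ and $\mathcal N(h,t_+)=0$, a contradiction.
Thus $I$ is an interval, and \eqref{eq:P} has at most one solution of each mass.
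By Lemma~\ref{lem:profiles} it has exactly one, which is optimal.
Its height is continuous in $w$, and by Lemma~\ref{lem:profiles}(4) it tends to $0$ and $\infty$ with $w$. This settles the smooth case.

\emph{Step 4.} For general $c\in\cC$ take mollifiers $\chi_n$ supported in $(\frac1n,\frac2n)$ and set
\[
c_n(\phi)=\Big(1-\frac1n\Big)\int\big(c(\phi+y)-c(y)\big)\chi_n(y)\,\d y+\frac{c(1)}n(1-e^{-\phi})\,.
\]
These costs are covered by Steps 1--3, satisfy $c_n\leq c$, and converge to $c$ locally uniformly on $[0,\infty)$.
Let $\psi_n$ be optimal for $c_n$ with height $h$, mass $w_n$ and multiplier $t_n$.
Then $c_n(h)/h<t_n<\tau^c(w_n)/w_n$.
By Lemma~\ref{lem:profiles}(1),(4), a subsequence satisfies $w_n\to w\in(0,\infty)$ and $t_n\to t\leq\tau^c(w)/w<a$.
Choose $\phi_0$ with $z(\phi_0)>t$. For large $n$ we have $\psi_n'^2\geq\delta\psi_n$ where $\psi_n\leq\phi_0$, and $|\{\psi_n>\phi_0\}|\leq w_n/\phi_0$.
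So the supports are uniformly bounded.
By \eqref{eq:parabola} a subsequence converges uniformly to some $\psi$ of height $h$ and mass $w$, and
$F^c[\psi]\leq\liminf F^{c_n}[\psi_n]\leq\limsup\tau^c(w_n)\leq\tau^c(w)$.
\end{proof}

\begin{lemma}[Logarithmic concavity]\label{lem:logconcave}
Let $c\in\cC$ and let $\psi$ solve \eqref{eq:P}. Then $\log\psi$ is a strictly concave function of $r^2\in[0,R^2)$.
\end{lemma}
\begin{proof}
Use the variable $s=r^2/4$, denote $\d/\d s$ by a dot, and let $f$ and $g$ be as above.
The equation reads $s\ddot\psi+\nu\dot\psi=-f(\psi)$, so that
\begin{equation}\label{eq:q}
q(s):=-\dot\psi(s)=\int_0^1f(\psi(ys))\,y^{\nu-1}\,\d y\,.
\end{equation}
Thus $q$ is positive and nonincreasing. Consider
\[
S=s^{\nu+1}(\dot\psi^2-\psi\ddot\psi)=s^{\nu+1}q^2+s^\nu\psi\,(f(\psi)-\nu q)\,.
\]
It tends to $0$ at both ends of the interval, because $0\leq\phi c'(\phi)\leq c(\phi)$.
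It is locally Lipschitz, and $s\dot q=f(\psi)-\nu q$ gives
\[
\dot S=s^\nu q\,(q+g(\psi))\,.
\]
The last factor is nonincreasing in $s$.
If it vanished on an interval, $q$ would be constant there. By \eqref{eq:q}, $f(\psi)$ would then be constant from $s=0$ through that interval, so that $g(\psi)=\nu q>0$, a contradiction.
Hence $S$ first increases and then decreases strictly, and $S>0$.
\end{proof}

\section{Identification via a linear program in three dimensions}\label{sec:LP}

Trivially $\tilde c\geq c$ implies $\tau^{\tilde c}\geq\tau^c$. For $d=3$ there is a converse after one integration.
We write $\tilde Z(h)=\int_0^h\tilde c(\phi)/\phi\,\d\phi$.

\begin{theorem}[Reverse comparison principle]\label{thm:LP}
Let $d=3$, let $c\in\cC$ with $Z(1)<\infty$, and let $W$ resolve $H$.
If an arbitrary phase field cost $\tilde c$ satisfies $\tau^{\tilde c}\geq\tau^c$ on $[0,W]$, then $\tilde Z(H)\geq Z(H)$.
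Equality holds only if $\tilde c=c$ almost everywhere on $(0,H)$.
In particular \eqref{eq:LP} holds.
\end{theorem}
\begin{proof}
We may assume $\tilde Z(H)<\infty$. Then $U=\tilde Z-Z$ is absolutely continuous on $[0,H]$ with $U(0)=0$.
Let $h\in(0,H]$. By Theorem~\ref{thm:gapless} and Lemma~\ref{lem:profiles}(4), $c$ has an optimal profile $\psi$ of height $h$ and mass less than $W$.
With $s$ and $q$ as in \eqref{eq:q}, define $\mu_h$ on $(0,h]$ by
\[
\mu_h(\psi(s))=\frac{\psi(s)}{q(s)}=-\Big(\frac{\d}{\d s}\log\psi(s)\Big)^{-1}.
\]
By Lemma~\ref{lem:logconcave}, $\mu_h$ is continuous and strictly increasing.
Moreover $\mu_h(0+)=0$, since $\log\psi$ reaches $-\infty$ at a finite $s$.
In the plane the area element is $4\pi\,\d s$. So \eqref{eq:sign} and an integration by parts give
\begin{equation}\label{eq:mean}
0\leq\frac1{4\pi}\int_{\R^2}(\tilde c-c)(\psi)=\int_0^hU'\mu_h\,\d\phi=\int_0^h\big(U(h)-U(\phi)\big)\,\d\mu_h(\phi)\,.
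\end{equation}
If $U$ had a negative minimum on $[0,H]$, this would fail at the smallest point $h$ where it is attained.
Hence $U\geq0$. If $U(H)=0$, then \eqref{eq:mean} with $h=H$ forces $U=0$ on $[0,H]$.
Finally, the constraint in \eqref{eq:LP} says exactly that $\tau^{\tilde c}\geq\tau$, and $c$ satisfies it.
\end{proof}

The stability estimate uses the three-dimensional analogue of a rescaling from the existence proof in \cite{Wi19}.

\begin{theorem}[Uniqueness and stability]\label{thm:stability}
Let $d=3$ and $c,\tilde c\in\cC$ with $Z(1),\tilde Z(1)<\infty$.
\begin{enumerate}
\item If $\tau^c=\tau^{\tilde c}$ on $[0,W]$, then $c=\tilde c$ on $[0,H]$ for every $H$ that $W$ resolves for both costs. This includes all small $H$. If $\tau^c=\tau^{\tilde c}$ everywhere, then $c=\tilde c$.
\item If $|\log\tau^{\tilde c}-\log\tau^c|\leq\epsilon$ on $(0,\infty)$, then $|\log\tilde Z-\log Z|\leq\frac32\epsilon$.
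If also $\epsilon\leq1$, then $|\tilde c-c|\leq C\sqrt\epsilon\,Z$ with an absolute constant $C$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Apply Theorem~\ref{thm:LP} in both directions, and recall Lemma~\ref{lem:profiles}(1).

2. Let $b=e^{-\epsilon/2}$ and $c_b=b^3c(\cdot/b)\in\cC$.
The map $\psi\mapsto b\psi(\sqrt b\,\cdot)$ preserves mass, and $F^{c_b}[b\psi(\sqrt b\,\cdot)]=b^2F^c[\psi]$.
So $\tau^{c_b}=b^2\tau^c\leq\tau^{\tilde c}$, and Theorem~\ref{thm:LP} yields $\tilde Z(h)\geq b^3Z(h/b)\geq b^3Z(h)$.
The first claim follows by symmetry.
Since $c$ is nondecreasing and $z$ decreases, we have $c\leq Z$ and
\[
\eta\,c(h)\leq Z(e^\eta h)-Z(h)\leq(e^\eta-1)\,c(h)\qquad\text{for }\eta>0\,,
\]
and likewise for $\tilde c$.
For $\epsilon,\eta\leq1$ this gives $|\tilde c(h)-c(h)|\leq C(\eta+\epsilon/\eta)Z(h)$. Take $\eta=\sqrt\epsilon$.
\end{proof}

\begin{example}[Classical branched transport]
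Let $d=3$ and $\frac23<\alpha<1$. By scaling, $\tau(w)=w^\alpha$ is induced by $K\phi^{3-2/\alpha}$ for one constant $K>0$, which is the potential of \cite{OuSa11}.
By Theorem~\ref{thm:LP}, it minimizes $Z(H)$ for all $H$ at once among all phase field costs inducing $w^\alpha$. Up to null sets it is the only one that does.
\end{example}

\section{Uniqueness of smooth phase field costs in every dimension}\label{sec:smooth}

We first describe the kernel in \eqref{eq:sign}, uniformly down to height $0$.

\begin{lemma}[Distribution of the values of a profile]\label{lem:kernel}
Let $c$ be of power type on $(0,H]$. For every optimal profile $\psi$ of height $h\leq H$ there are $\kappa>0$ and $A\in C^\infty((0,1])$ such that
\[
\int_{\{\psi>0\}}u(\psi)=\kappa\int_0^1u(hx)(1-x)^{\nu-1}A(x)\,\d x
\]
for all continuous $u$, and
\begin{equation}\label{eq:A}
A(1)\geq1/C_0,\qquad|A^{(j)}(x)|\leq C_jx^{-C_j}\quad\text{for }j\geq0\,.
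\end{equation}
The constants $C_j$ do not depend on $\psi$.
\end{lemma}
\begin{proof}
The function $\Psi=\psi(h^{1-\beta/2}\,\cdot)/h$ has height $1$ and solves $\Delta\Psi=V_h'(\Psi)$ on its support, where
\[
V_h(x)=h^{-\beta}\big(c(hx)-a_0hx\big)-\theta x,\qquad\theta=(t-a_0)h^{1-\beta}\,.
\]

\emph{Step 1.} We show that, uniformly in $\psi$,
\begin{equation}\label{eq:uniform}
\int\Psi\leq C,\qquad|V_h^{(j)}(x)|\leq C_jx^{-j}\ \text{ on }(0,1],\qquad V_h(x)\geq\delta x\ \text{ on }(0,\delta]\,.
\end{equation}
If $h$ is bounded away from $0$, Lemma~\ref{lem:profiles} confines $w$ to a compact subset of $(0,\infty)$ and $t$ to a compact subset of $[0,a)$, and \eqref{eq:uniform} follows.

Now let $h\to0$. Then $w\to0$, because $z(h)<\tau^c(w)/w$.
Put $\gamma=1+k(1-\beta/2)$ and $w=\eta^\gamma$, so that $\int\Psi=(\eta/h)^\gamma$.
Fix $0\leq\Phi\in C_c^\infty$ of mass $1$ such that $e=\int\frac12|\nabla\Phi|^2+b\Phi^\beta$ has the sign of $b$.
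For $b<0$ this is achieved by spreading $\Phi$, as $\beta\leq2$.
Using the competitor $\eta\Phi(\cdot/\eta^{1-\beta/2})$ in $z(h)<t<\tau^c(w)/w$ we obtain
\[
b+o(1)<\theta<(e+o(1))(\eta/h)^{\beta-1}\,.
\]
For both signs of $b$ this implies $\eta\leq Ch$.
Next apply \eqref{eq:parabola} to $\Psi$.
If $\beta<1$, then $-\Delta\Psi\leq\theta\leq C(\eta/h)^{\beta-1}$, so $(\eta/h)^{\gamma-\nu(1-\beta)}\geq\delta$, and the exponent equals $1+\nu$.
If $\beta>1$, then $-\Delta\Psi\leq C$, so $(\eta/h)^\gamma\geq\delta$.
Thus $\delta\leq\eta/h\leq C$. Hence $\theta$ is bounded, and $\theta\leq-\delta$ if $\beta>1$. This proves \eqref{eq:uniform}.

\emph{Step 2.} Let $\rho:(0,1)\to(0,\infty)$ be the inverse function of $\Psi$, and let $P=-\Psi'\circ\rho$.
The integral formula holds with $(1-x)^{\nu-1}A=\rho^{k-1}/P$.
By \eqref{eq:uniform}, $\rho(\delta)\leq C$ and $P^2\geq2V_h\geq2\delta x$ on $(0,\delta]$. So $\rho\leq C$.
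By \eqref{eq:energy}, $P^2\leq2(V_h-V_h(1))\leq C$. Since $V_h(x)/x$ decreases, \eqref{eq:energy} also gives
\[
-V_h'(1)\geq-V_h(1)=(k-1)\int_0^1\frac P\rho\,\d x\geq\delta\,.
\]

Consider $x$ near $1$. We have $\Psi\geq\frac12$ on a fixed interval $0\leq s=r^2/4\leq s_0$.
Repeated differentiation of \eqref{eq:q} bounds all $s$-derivatives of $\Psi$ there, and $\dot\Psi(0)=V_h'(1)/\nu\leq-\delta$.
So on a fixed interval $[1-\delta,1]$ the inverse $s(x)$ is smooth with uniform bounds, and $s'\leq-\delta$.
As $\rho^{k-1}/P=2^{k-1}s^{\nu-1}|s'|$, we obtain \eqref{eq:A} on this interval.

On each compact subset of $(0,1)$, $P$ is uniformly positive.
Otherwise we could pass to a limit of the uniformly Lipschitz functions $\Psi$, and of the $V_h$ in $C^2_{\mathrm{loc}}((0,1])$.
It would be a nonincreasing solution of height $1$ with a critical point at a level in $(0,1)$.
This contradicts uniqueness for the initial value problem, as in Lemma~\ref{lem:profiles}(3).
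Hence $\delta\sqrt x\leq P\leq C$ and $\delta\leq\rho\leq C$ on $(0,1-\delta]$.
There \eqref{eq:A} follows by induction from \eqref{eq:uniform} and the equations $\rho'=-1/P$ and $P'=V_h'/P+(k-1)/\rho$.
\end{proof}

Let $I^\nu u(x)=\Gamma(\nu)^{-1}\int_0^x(x-y)^{\nu-1}u(y)\,\d y$ be the Riemann--Liouville integral.
These operators are injective on continuous functions and satisfy $I^\mu I^\nu=I^{\mu+\nu}$.

\begin{lemma}[Leading part of an Abel transform]\label{lem:abel}
Let $A$ satisfy \eqref{eq:A}. There is $C$, depending only on $\nu$ and the $C_j$, with the following property.
If $N\geq C$, if $u\in C([0,1];\mathbb C)$ is $O(x^{N-\nu})$, and if $U=I^\nu u$, then
\[
\left|\int_0^1u(x)(1-x)^{\nu-1}A(x)\,\d x-\Gamma(\nu)A(1)U(1)\right|\leq\frac CN\sup_{0<x\leq1}x^{-N}|U(x)|\,.
\]
\end{lemma}
\begin{proof}
Call the supremum $S$, and let $p=\lceil\nu\rceil$. By Taylor expansion at $1$,
\[
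(1-x)^{\nu-1}A(x)=\sum_{j=0}^pA_j(1-x)^{\nu-1+j}+n(x),\qquad A_0=A(1)\,,
\]
where the derivatives of $n$ up to order $p$ vanish at $1$ and are bounded by $C'x^{-C'}$.
The $j$th term contributes $A_j\Gamma(\nu+j)I^jU(1)$, and $|I^jU(1)|\leq S/N$ for $j\geq1$.
For large $N$ we can integrate by parts $p$ times without boundary terms, so $\int un=(-1)^p\int n^{(p)}I^{p-\nu}U$.
Since $|I^{p-\nu}U(x)|\leq Sx^N$, this is at most $C'S/(N-C')$ in modulus.
\end{proof}

An \emph{expansion in real powers} is an asymptotic expansion $c(\phi)\sim\sum_jb_j\phi^{\beta_j}$ at $0$ with real exponents $\beta_j\nearrow\infty$.

\begin{theorem}[Uniqueness in every dimension]\label{thm:smooth}
Let $c$ and $\tilde c$ be of power type on $(0,H]$ and gapless up to $H$; the latter is automatic in $\cC$.
Let $W$ resolve $H$ for both, and let $\tau^c=\tau^{\tilde c}$ on $[0,W]$.
Then $c=\tilde c$ on $[0,H]$ under each of the following conditions:
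\begin{enumerate}
\item $\tilde c-c=O(\phi^N)$ at $0$ for every $N$;
\item $\tilde c-c$ does not change sign near $0$;
\item $c$ and $\tilde c$ have expansions in real powers, for instance because they are $C^\infty$ up to $0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $u=\tilde c-c$ and $h\in(0,H]$. Let $\psi$ and $\tilde\psi$ be optimal profiles of height $h$ for $c$ and $\tilde c$.
Their masses may differ, but both are less than $W$. So by \eqref{eq:sign},
\begin{equation}\label{eq:twosided}
\int u(\psi)\geq0\geq\int u(\tilde\psi)\,.
\end{equation}
Assume the first condition. Then $U=I^\nu u$ has $S_N=\sup_{0<h\leq H}h^{-N}|U(h)|<\infty$ for every $N$.
Apply Lemmas~\ref{lem:kernel} and~\ref{lem:abel} to $u(h\,\cdot)$, whose Riemann--Liouville integral is $h^{-\nu}U(h\,\cdot)$.
The two inequalities in \eqref{eq:twosided} become
\[
U(h)\geq-\frac CNS_Nh^N\qquad\text{and}\qquad U(h)\leq\frac CNS_Nh^N\,,
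\]
with $C$ independent of $h$ and of large $N$. Thus $S_N\leq CS_N/N$, and so $U=0$ and $u=0$.

Under the second condition, \eqref{eq:twosided} with small $h$ shows that $u$ vanishes near $0$, so the first condition holds.
Under the third, $u$ is either flat or asymptotic to a nonzero multiple of a power, so one of the other two holds.
\end{proof}

\section{Local existence, and nonuniqueness in high dimensions}\label{sec:existence}

We now consider costs with $c''(0)<0$. Since $\tau^{\lambda^2c}(w)=\lambda^{2-k}\tau^c(\lambda^kw)$, we are free to normalize either $c''(0)$ or $\tau''(0)$.
Small profiles are governed by a linear equation.
Let $J$ be the radial solution of $\Delta J=-J$ with $J(0)=1$, let $R_0$ be the first positive zero of $J'$, and let $B=B_{R_0}$.
Then $-1<J(R_0)<0$. Define $\theta_0\in(0,\frac12)$ and $\Psi_0$ by
\[
\Psi_0=\theta_0+(1-\theta_0)J,\qquad\Psi_0(R_0)=0\,.
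\]
Thus $\Delta\Psi_0=\theta_0-\Psi_0$, and $\Psi_0$ solves \eqref{eq:P} for the cost in $\cC$ with $c'=(1-\phi)_+$.

\begin{lemma}[Small profiles]\label{lem:small}
Let $c$ be regular and $C^3$ on some interval $[0,H_0]$.
For each small $h>0$, \eqref{eq:P} has exactly one solution of height $h$, and it is optimal. All small masses occur in this way.
\end{lemma}
\begin{proof}
Regularity gives $c''(0)<0$, and we normalize $c''(0)=-1$. Extend $c$ to negative arguments as a $C^3$ function.
For a solution of \eqref{eq:P}, $\Psi=\psi/h$ and $\theta=(c'(0)-t)/h$ satisfy
\[
\Delta\Psi=\theta+\Psi\int_0^1c''(yh\Psi)\,\d y,\qquad\Psi(0)=1\,.
\]
From $\psi''(R)\geq0$ and $t>z(h)$ we get $0\leq\theta\leq\frac12+o(1)$.
The value of $\Psi$ at its first positive critical point is a $C^1$ function of $(h,\theta)$ near $\{0\}\times[0,\frac34]$.
At $h=0$ it equals $\theta+(1-\theta)J(R_0)$.
So for small $h$ it has exactly one zero $\theta(h)\in[0,\frac34]$, and this zero is $C^1$ in $h$.
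The mass is $h$ times a positive $C^1$ function of $h$, hence strictly increasing for small $h$.
By Lemma~\ref{lem:profiles}, optimal profiles of small mass exist, solve \eqref{eq:P}, and have small height. The claims follow.
\end{proof}

To first order, adding $\phi^s$ to the cost changes the energy of the profile $h\Psi_0$ by $h^sM(s)$, where
\[
M(s)=\int_B\Psi_0^s,\qquad\Re s>-\tfrac12\,.
\]

\begin{lemma}[Zeros of the Mellin transform]\label{lem:zeros}
\leavevmode
\begin{enumerate}
\item For fixed $k$ there is $\kappa>0$ with $M(s)=\kappa\frac{\Gamma(s+1)}{\Gamma(s+1+\nu)}\big(1+O(1/\Re s)\big)$, uniformly as $\Re s\to\infty$.
In particular the real parts of the zeros of $M$ are bounded above.
\item For every $\ell\geq1$ and all sufficiently large $k$, $M$ has a zero with $\Re s>\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Step~2 of the proof of Lemma~\ref{lem:kernel} applies to $\Psi_0$. So the first claim is Lemma~\ref{lem:abel} with $u=x^s$ and $N=\Re s+\nu$.
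For the second we study the superharmonic functions
\[
v_k(s)=-\frac1\nu\log\frac{|M(s)|}{|B|}\,.
\]
Below, $k$ is large and the constants do not depend on $k$.
We use the following facts about the positive zeros $j_{\nu,n}$ of the Bessel functions \cite[Ch.~XV]{Wa44}:
\[
J(r)=\prod_n\Big(1-\frac{r^2}{j_{\nu-1,n}^2}\Big),\qquad\sum_nj_{\nu-1,n}^{-2}=\frac1{2k},\qquad R_0=j_{\nu,1}>\nu,\qquad\lim_{\nu\to\infty}\frac{j_{\nu,1}}\nu=1\,.
\]

\emph{Step 1: the real axis.}
The product formula gives $\Psi_0\geq J\geq e^{-r^2/k}$ for $r\leq R_0/2$.
Lemma~\ref{lem:logconcave} gives $\Psi_0\leq e^{-(1-\theta_0)r^2/(2k)}\leq e^{-r^2/(4k)}$.
For real $s\geq1$, integrate the $s$th power of the lower bound over $r<R_0/(2\sqrt s)$ and that of the upper bound over $\R^k$.
With $|B|\geq(\pi\nu)^\nu$ we get $(4s)^{-\nu}e^{-R_0^2/(4k)}\leq M(s)/|B|\leq(8/s)^\nu$. Hence
\begin{equation}\label{eq:realaxis}
|v_k(s)-\log s|\leq C\qquad\text{for }s\geq1\,.
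\end{equation}

\emph{Step 2: a lower bound.}
Clearly $v_k\geq0$ for $\Re s\geq0$.
The increasing function $Y(y)=\Psi_0(R_0-y)/\theta_0$ solves
\[
Y''=\frac{k-1}{R_0-y}Y'+1-Y,\qquad Y(0)=Y'(0)=0\,.
\]
So $Y\geq\min\{y^2/4,1/2\}$. Gronwall's lemma gives $Y(R_0/2)\leq e^{C\nu}$, and hence $\theta_0\geq e^{-C\nu}$ by Step~1.
Under the uniform distribution on $B$, the variable $y=R_0-|x|$ has density $\frac k{R_0}(1-\frac y{R_0})^{k-1}\leq2$.
Thus the mean of $\Psi_0^{-1/4}$ is at most $e^{C\nu}$, and
\begin{equation}\label{eq:lower}
v_k\geq-C\qquad\text{for }\Re s\geq-\tfrac14\,.
\end{equation}

\emph{Step 3: the imaginary axis.}
As $k\to\infty$, the density of $y$ tends to $2e^{-2y}$ in $L^1$.
Also $Y$ tends locally uniformly to $Y_\infty=1+(y-1)e^y$, which solves $Y''=2Y'+1-Y$.
So for $\omega\in\R$,
\[
\frac{|M(i\omega)|}{|B|}\to|\chi(i\omega)|,\qquad\text{where }\chi(s)=\int_0^\infty Y_\infty^s\,2e^{-2y}\,\d y\,.
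\]
The function $\chi$ is holomorphic for $-\frac12<\Re s<2$, and $\chi(0)=1$.
Hence $v_k(i\omega)\to0$ for all $\omega$ outside a discrete set.

\emph{Step 4.}
Suppose that, along a sequence $k\to\infty$, $M$ has no zero with $\Re s>\ell$.
Then the $v_k$ are nonnegative and harmonic in that half-plane.
By \eqref{eq:realaxis} and Harnack's inequality, a subsequence converges there to a harmonic $v\geq0$ that satisfies \eqref{eq:realaxis} for $s>\ell$.
This $v$ is unbounded on the line $\Re s=\ell+1$.
Otherwise the Herglotz representation would make it a bounded function plus a multiple of $\Re s$ to the right of that line, contrary to \eqref{eq:realaxis}.

Given $L$, we can therefore choose $\omega$ with $v(\ell+1+i\omega)>3L$ and $v_k(i\omega)\to0$.
By Harnack's inequality, $v_k\geq L$ on the disc of radius $\frac12$ about $\ell+1+i\omega$ for large $k$.
Remove this disc from the rectangle $-\frac14<\Re s<\ell+2$, $|\operatorname{Im}s-\omega|<1$.
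In the remaining domain, the harmonic measure $p_0>0$ of the circle, seen from $i\omega$, depends only on $\ell$.
By \eqref{eq:lower} and the minimum principle, $v_k(i\omega)\geq p_0L-C$.
For large $L$ this is a contradiction.
\end{proof}

The next two theorems come from one construction.

\begin{theorem}[Local existence]\label{thm:existence}
Let $d\geq3$, and let $\tau$ be real analytic near $0$ with $\tau(0)=0$ and $\tau'(0)>0>\tau''(0)$.
There are $W>0$ and a concave regular cost $c_0$, analytic at $0$, with $\tau^{c_0}=\tau$ on $[0,W]$.
Every regular cost that is $C^\infty$ on some interval $[0,H_0]$ and induces $\tau$ for small masses agrees with $c_0$ near $0$.
\end{theorem}

\begin{theorem}[Nonuniqueness in high dimensions]\label{thm:nonunique}
For every integer $\ell\geq3$ there is $d_\ell$ with the following property.
Let $d\geq d_\ell$, and let $\tau$ be as in Theorem~\ref{thm:existence} with $\tau'''(0)>0$.
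Then there are $W>0$ and $c_0,c_1\in\cC\cap C^\ell([0,\infty))\cap C^\infty((0,\infty))$ with $\tau^{c_0}=\tau^{c_1}=\tau$ on $[0,W]$ and
\[
c_1(\phi)-c_0(\phi)=\phi^\sigma\big(2\cos(\omega\log\phi)+O(\phi)\big)\qquad\text{as }\phi\to0\,,
\]
for some $\sigma>\ell$ and $\omega\neq0$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:existence} and~\ref{thm:nonunique}]
Write $\tau(w)=\tau'(0)w+w^2T(w)$ and normalize $T(0)=-1/(2|B|)$.
We seek $c$ as a generalized power series.
The linearized problem loses $\nu$ derivatives, so we use Newton's method with an approximate inverse, in the manner of Zehnder \cite{Ze75}.

\emph{Step 1: the ansatz.}
For Theorem~\ref{thm:existence} we use one variable $X_1$ with exponent $\alpha_1=1$.
For Theorem~\ref{thm:nonunique}, Lemma~\ref{lem:zeros} provides a zero $\sigma+i\omega$ of $M$ with $\sigma>\ell$ such that no zero has real part at least $\sigma+1$.
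Here $\omega\neq0$, since $M>0$ on the real axis.
We then add two variables $X_2,X_3$ with exponents $\alpha_2=\overline{\alpha_3}=\sigma-2+i\omega$.
For a multi-index $j$ let $\langle j\rangle=\sum j_i\alpha_i$, so that $|j|\leq\Re\langle j\rangle\leq|\langle j\rangle|\leq C|j|$.
A series $G=\sum_{j\neq0}G_jX^j$ represents the cost
\begin{equation}\label{eq:ansatz}
c(\phi)=\tau'(0)\phi-\frac{\phi^2}2+\sum_{j\neq0}G_j\phi^{2+\langle j\rangle}\,.
\end{equation}
Let $\|G\|_{\rho,l}=\sum(1+|j|)^l|G_j|\rho^{|j|}$, and let $\cA_\rho$ be the complex Banach algebra of power series with norm $\|\cdot\|_\rho=\|\cdot\|_{\rho,0}$.
All constants below are independent of small $\rho$.

Let $\cJ\subset\cA_\rho$ be the closed span of all monomials other than $1$, $X_2$ and $X_3$. It is an ideal.
If $X^j\in\cJ$, then $2+\langle j\rangle$ is a positive integer or has real part at least $\sigma+1$, so it is not a zero of $M$.
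With Lemma~\ref{lem:zeros}(1) and Stirling's formula we get
\begin{equation}\label{eq:nonres}
|M(2+\langle j\rangle)|\geq\delta|j|^{-\nu}\qquad\text{for }X^j\in\cJ\,.
\end{equation}

\emph{Step 2: profiles.}
Let $\Psi=\Psi_0+y$, where $y$ is small in $C^2([0,R_0];\cA_\rho)$ and $y,y'$ vanish at $0$ and $R_0$.
We have $\|y(r)\|_\rho\leq C\|y\|r^2(R_0-r)^2$, $\Psi_0\geq\delta(R_0-r)^2$, and $|\log\Psi_0|\geq\delta r^2$.
Hence $\|\log(1+y/\Psi_0)\|_\rho\leq C\|y\|\,|\log\Psi_0|$.
For $y$ in a fixed small ball, the powers $\Psi^s=\Psi_0^s\exp(s\log(1+y/\Psi_0))$ therefore satisfy
\begin{equation}\label{eq:powers}
\|\Psi^s(r)\|_\rho\leq\Psi_0(r)^{\Re s/2}\qquad\text{for all }s=l+\langle j\rangle,\ l\in\{0,1,2\}\,.
\end{equation}
Consider the following equation for $y$ and $\theta,\lambda\in\cA_\rho$:
\begin{equation}\label{eq:algebra}
\Delta\Psi=\lambda\Big(\theta-\Psi+\sum_j(2+\langle j\rangle)G_jX^j\Psi^{1+\langle j\rangle}\Big)\,.
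\end{equation}
By \eqref{eq:powers}, the difference of the two sides is a bounded holomorphic map into $C([0,R_0];\cA_\rho)$.
It is defined on a fixed ball about the solution $(y,\theta,\lambda,G)=(0,\theta_0,1,0)$, with $G$ measured in $\|\cdot\|_{\rho,1}$.
Its differential there in the first three variables is
\[
(\hat y,\hat\theta,\hat\lambda)\mapsto\Delta\hat y+\hat y-\hat\theta-\hat\lambda(\theta_0-\Psi_0)\,.
\]
This has a uniformly bounded inverse.
Indeed, solve the radial initial value problem with zero data, and add $\hat\theta(1-J)+\hat\lambda r\Psi_0'/2$.
The Cauchy data of these two scalar functions at $R_0$ are $(1-J(R_0),0)$ and $(0,R_0\theta_0/2)$, which are independent.

By the implicit function theorem, \eqref{eq:algebra} has a locally unique solution $(y,\theta,\lambda)$, bounded and holomorphic on a fixed ball $\|G\|_{\rho,1}<\delta$.
It is obtained by a contraction, so it is compatible with decreasing $\rho$, with rescaling the variables, and with evaluating them.

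\emph{Step 3: the defect.}
Define the following elements of $\cA_\rho$:
\begin{gather*}
m=\lambda^\nu\int_B\Psi,\qquad M_j(G)=\lambda^\nu\int_B\Psi^{2+\langle j\rangle},\qquad K_Gv=\sum_jv_jX^jM_j(G)\,,\\
e=\frac{\lambda^{\nu-1}}2\int_B\Psi'^2-\frac{\lambda^\nu}2\int_B\Psi^2+K_GG,\qquad\cP(G)=e-m^2T(X_1m)\,.
\end{gather*}
The maps $m$, $e$ and $\cP$ are bounded and holomorphic in $G$. Our aim is to solve $\cP(G)=0$.

With $\theta$ frozen, $e+\theta m$ is stationary in $y$ by \eqref{eq:algebra}.
It is stationary in $\lambda$ by the integrated second identity of \eqref{eq:energy}, whose derivation is valid in the commutative algebra $\cA_\rho$.
Hence $\d e\,v+\theta\,\d m\,v=K_Gv$, and
\begin{equation}\label{eq:dP}
\d\cP(G)v=K_Gv-\Lambda\,\d m(G)v,\qquad\Lambda=\theta+2mT(X_1m)+X_1m^2T'(X_1m)\,.
\end{equation}

We claim that $\Lambda$ is controlled by $\cP$. Let $\cD=\sum\alpha_iX_i\partial_{X_i}$.
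Differentiating the compatibility with $X_i\mapsto \exp(\alpha_i\epsilon)X_i$ gives $\cD m=\d m\,\cD G$ and $\cD e=\d e\,\cD G$.
So $\cD e+\theta\cD m=K_G\cD G$.
Testing \eqref{eq:algebra} with $\Psi$ gives $2e+\theta m+K_G\cD G=0$.
Therefore $(2+\cD)e=-\theta(1+\cD)m$, and by the chain rule
\[
(2+\cD)\cP(G)=-\Lambda\,(1+\cD)m\,.
\]
Let $m_0=\int_B\Psi_0=\theta_0|B|$. Then $\|(1+\cD)m-m_0\|_\rho\leq C\|G\|_{\rho,2}$, so $(1+\cD)m$ is invertible if $\|G\|_{\rho,2}$ is small. In that case
\begin{equation}\label{eq:Lambda}
\|\Lambda\|_{(1-\eta)\rho}\leq C\eta^{-1}\|\cP(G)\|_\rho\qquad\text{for }0<\eta<1\,.
\end{equation}

At $X=0$ we have $m=m_0$ and $e=-\theta_0m_0/2$. By the normalization of $T(0)$, neither $\cP(G)$ nor $\Lambda$ has a constant term, and neither has $\d m\,v$.
Integrating \eqref{eq:dP} from $0$ to $G$ thus shows that the linear part of $\cP(G)$ is
\begin{equation}\label{eq:linear}
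-m_0^3T'(0)X_1+\sum_{|j|=1}M(2+\langle j\rangle)G_jX^j\,.
\end{equation}
The coefficients of $X_2$ and $X_3$ vanish by the choice of their exponents. Hence $\cP(G)\in\cJ$ for every $G$.

\emph{Step 4: inversion of $K_G$.}
By \eqref{eq:powers}, $\|M_j(G)\|_\rho\leq CM(1+|j|/2)\leq C|j|^{-\nu}$ on the whole ball.
The Schwarz lemma gives $\|M_j(G)-M_j(0)\|_\rho\leq C\|G\|_{\rho,1}|j|^{-\nu}$, where $M_j(0)=M(2+\langle j\rangle)$.
On $\cJ$ write $K_G=Q_GK_0$ with $Q_GX^j=X^jM_j(G)/M_j(0)$.
The norm is a weighted $\ell^1$ norm, so \eqref{eq:nonres} yields $\|Q_G-\mathrm{Id}\|\leq\frac12$ for small $G$.
Since $K_0$ is diagonal, for each $P\in\cJ$ the equation $K_Gv=P$ has a solution containing only monomials of $\cJ$, with
\begin{equation}\label{eq:inverse}
\|v\|_{(1-\eta)\rho,2}\leq C\eta^{-\nu-2}\|P\|_\rho\,.
\end{equation}

\emph{Step 5: iteration.}
Start from $G^{(0)}=0$ to construct $c_0$, and from $G^{(0)}=X_2+X_3$ to construct $c_1$. Set
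\[
G^{(n+1)}=G^{(n)}+v_n,\qquad K_{G^{(n)}}v_n=-\cP(G^{(n)}),\qquad\rho_n=\tfrac\rho2(1+2^{-n}),\qquad\epsilon_n=\|\cP(G^{(n)})\|_{\rho_n}\,.
\]
Then $\epsilon_0\leq C\rho$.
As long as the iterates are small in $\|\cdot\|_{\rho_n,2}$, Taylor's formula with \eqref{eq:dP}, \eqref{eq:Lambda} and \eqref{eq:inverse} gives a constant $C_1\geq1$ with
\[
\|v_n\|_{\rho_{n+1},2}\leq C_1^{n+1}\epsilon_n,\qquad\epsilon_{n+1}\leq C_1^{n+1}\epsilon_n^2\,.
\]
Hence $C_1^{n+2}\epsilon_n\leq(C_1^2\epsilon_0)^{2^n}$.
For small $\rho$ the corrections sum to $O(\rho)$, so the iterates do stay small.
They converge in $\|\cdot\|_{\rho/2,2}$ to some $G$ with $\cP(G)=0$ and $G-G^{(0)}\in\cJ$.

\emph{Step 6: conclusion.}
All steps commute with the involution that conjugates the coefficients and exchanges $X_2$ with $X_3$.
So \eqref{eq:ansatz} is real for $\phi<\rho/2$, and $\Psi,\theta,\lambda,m,e$ are real at the point $X_i=h^{\alpha_i}$ for $0<h<\rho/2$.
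There $\Psi'<0$ on $(0,R_0)$, because $-\Psi_0'\geq\delta r(R_0-r)$ and $|y'|\leq C\rho\,r(R_0-r)$.
By \eqref{eq:algebra}, $\psi_h=h\Psi(\cdot/\sqrt\lambda)$ solves \eqref{eq:P} with $t=\tau'(0)-h\theta$. It has height $h$, mass $hm$, and energy
\[
F^c[\psi_h]=\tau'(0)hm+h^2e=\tau(hm)\,.
\]

The iteration also commutes with setting $X_2=X_3=0$.
So $c_0$ is analytic, and $c_1-c_0$ consists of the terms of \eqref{eq:ansatz} that involve $X_2$ or $X_3$.
This gives the stated asymptotics, and termwise differentiation shows that $c_1$ is $C^\ell$ up to $0$.

On a small interval $[0,H]$ we have $c'>0>c''$. Cutting off $c''$ smoothly just beyond $H$ extends $c$ to a concave regular cost.
If $\tau'''(0)>0$, then $c'''(0)=6m_0^3T'(0)/M(3)>0$ by \eqref{eq:linear}.
In that case we decrease $H$ and continue $c'''$ beyond $H$ as a smooth nonnegative function that vanishes after $H+\eta$ and satisfies $\int_H^\infty c'''=-c''(H)$.
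For small $\eta$ the resulting cost lies in $\cC$.

By Lemma~\ref{lem:small}, the $\psi_h$ with small $h$ are optimal and cover all small masses. Thus $\tau^c=\tau$ on some $[0,W]$.

Finally, let $\tilde c$ be another cost as in the last sentence of Theorem~\ref{thm:existence}.
For small $H$, both $c_0$ and $\tilde c$ are of power type with $\beta=2$, and they are gapless up to $H$ by Lemma~\ref{lem:small}.
Any given mass resolves all small heights. So Theorem~\ref{thm:smooth}(3) gives $\tilde c=c_0$ near $0$.
\end{proof}

\begin{remark}[Sharpness]
The costs in Theorem~\ref{thm:nonunique} satisfy every hypothesis of Theorem~\ref{thm:stability}(1) except $d=3$.
For small $H$ they also satisfy every hypothesis of Theorem~\ref{thm:smooth} except the three conditions at $0$.
So neither restriction can be dropped.
Our proof gives no value for $d_\ell$, and we do not know whether Theorem~\ref{thm:stability}(1) holds for $d=4$.
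\end{remark}

\begin{thebibliography}{99}

\bibitem{Ka11}
Y.~Kamimura.
A nonlinear integral transform and a global inverse bifurcation theory.
\emph{Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)} 10 (2011), 863--911.

\bibitem{KMV22}
R.~Killip, J.~Murphy, and M.~Visan.
The scattering map determines the nonlinearity.
arXiv:2207.02414.

\bibitem{Kw89}
M.~K. Kwong.
Uniqueness of positive solutions of $\Delta u-u+u^p=0$ in $\R^n$.
\emph{Arch. Rational Mech. Anal.} 105 (1989), 243--266.

\bibitem{LeRo20}
M.~Lewin and S.~Rota Nodari.
The double-power nonlinear Schr\"odinger equation and its generalizations: uniqueness, non-degeneracy and applications.
arXiv:2006.02809.

\bibitem{MoPe22}
A.~Monteil and P.~Pegon.
Mass concentration in rescaled first order integral functionals.
arXiv:2203.01250.

\bibitem{OuSa11}
E.~Oudet and F.~Santambrogio.
A Modica--Mortola approximation for branched transport and applications.
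\emph{Arch. Ration. Mech. Anal.} 201 (2011), 115--142.

\bibitem{PeSe83}
L.~A. Peletier and J.~Serrin.
Uniqueness of positive solutions of semilinear equations in $\R^n$.
\emph{Arch. Rational Mech. Anal.} 81 (1983), 181--197.

\bibitem{Sh09}
T.~Shibata.
Inverse eigenvalue problems for semilinear elliptic equations.
\emph{Electron. J. Differential Equations} 2009, no.~107, 1--11.

\bibitem{Wa44}
G.~N. Watson.
\emph{A Treatise on the Theory of Bessel Functions}.
2nd ed., Cambridge University Press, 1944.

\bibitem{Wi19}
B.~Wirth.
Phase field models for two-dimensional branched transportation problems.
\emph{Calc. Var. Partial Differential Equations} 58 (2019). arXiv:1805.05141.

\bibitem{Ze75}
E.~Zehnder.
Generalized implicit function theorems with applications to some small divisor problems, I.
\emph{Comm. Pure Appl. Math.} 28 (1975), 91--140.

\end{thebibliography}

\end{document}
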